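# MIXING TIME AND CUTOFF FOR AN ALTERNATING DISCRETE AND CONTINUOUS SCHEME ON NESTED MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pulse times and kinetic parameters of a hormone can be estimated jointly by a sampler which alternates a Metropolis step on a finite, linearly ordered family of models with a reflected diffusion on a compact manifold with boundary. Chattopadhyay, Keenan and Veldhuis proved that this sampler converges to the posterior, but gave no rate. Under their hypotheses, we show that its total variation mixing time from the worst starting point is at most $C(1+\kappa)B$. Here $C$ is universal, $B$ is an explicit sum formed from the posterior weights and overlaps of the models, and $\kappa$ measures how many jumps are proposed while the diffusion smooths out a point mass. The factor $1+\kappa$ is of optimal order. If the diffusion regenerates between proposals with probability bounded away from zero, the mixing time is of exact order $B$. If in addition $B\to\infty$, there is a cutoff if and only if the relaxation time of an explicit birth-and-death chain is $o(B)$.

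*2020 Mathematics Subject Classification.* Primary 60J05; Secondary 62F15, 65C05.

*Key words and phrases.* Simulation by diffusion, nested models, mixing time, cutoff.

**1. Introduction.** A record of hormone concentrations does not reveal how many secretory pulses produced it. Inference about secretion and elimination must therefore average over competing sets of pulse times. Chattopadhyay, Keenan and Veldhuis [2] arrange these sets in a nested family $\mathbb T$ and place the remaining parameters in a compact manifold $\bar\Theta$. They sample the posterior by alternating a Metropolis move in $\mathbb T$ with a reflected diffusion in $\bar\Theta$, in the tradition of Grenander and Miller [8]. Their main result, Theorem 4.13 of [2], is convergence in total variation from every initial law. It leaves open how many iterations are needed.

We address that question under the same hypotheses. For each cut of $\mathbb T$, divide the posterior mass of the smaller side by the stationary probability of crossing the cut in a given direction in one step. Sum these ratios on each side of a median model, and call the larger sum $B$. Theorem 4.4 states that
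$$t_{\rm mix}(\epsilon)\le C(1+\kappa)B\log(1/\epsilon),\qquad 0<\epsilon\le\tfrac12 ,$$
where $C$ is universal and $\kappa$ compares a smoothing time of the diffusion with the interval between proposals. Theorem 4.8 gives a lower bound, and locates the mixing time to within $C\sqrt{rB}/(\epsilon\delta^{3})$. Here $r$ is the relaxation time of a birth-and-death chain on $\mathbb T$, and $\delta>0$ is the probability that the diffusion regenerates between two proposals. When $\delta$ is bounded below and $B\to\infty$, Theorem 4.10 shows that convergence is abrupt exactly when $r/B\to0$.

The closest earlier work falls into three groups. First, spectral gaps of chains with local and global moves were bounded by Madras and Randall [11] and Jerrum, Son, Tetali and Vigoda [10]. Qin [14, 15, 16] and Gao, Roberts and Wang [6] extended this theory to trans-dimensional, hybrid and nonreversible samplers. These are $L^2$ results. From the worst start they cost the logarithm of a density ratio, and so give at best order $r\log(1/w_{\min})$, where $w_{\min}$ is the smallest model probability. Our $B$ is at most a constant times this quantity, and is also at most $2Nr$ for $N$ models, however small $w_{\min}$ is.

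Second, Pillai and Smith [13] bound the total variation mixing time of finite decomposable chains through trace chains and occupation times. We use both devices, and the linear order of $\mathbb T$ lets us obtain a closed formula.

Third, for birth-and-death chains the cutoff criterion is due to Ding, Lubetzky and Peres [5], and explicit mixing time estimates to Chen and Saloff-Coste [3]. Basu, Hermon and Peres [1] extended the criterion to trees, and to finite chains on an interval with bounded jumps and nearest-neighbor probabilities bounded below. See Pedrotti and Salez [12] for a recent account. In our setting each model carries a continuous state, the model index is not Markov, and jump probabilities may be arbitrarily small. We know of no earlier cutoff criterion for such a chain.

The next section describes the mechanism informally.

**2. Probabilistic basis of the convergence rate.** If the diffusion produced an exact conditional sample at every iteration, the model index would be a birth-and-death chain. It would mix at about the time it reached the median model, and the largest mean value of that time is $B$.

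In the actual algorithm, a jump may land far in the tail of the new conditional posterior, and another jump may follow before the diffusion has relaxed. The mixing time within a fixed model is therefore not directly usable. We instead watch the chain only during its visits to one model. Each excursion to other models then acts as a symmetric substochastic kernel, which cannot undo the smoothing achieved by the diffusion. This bounds the time spent in each model, and these bounds add up to a multiple of $B$.

The quantities to be defined are thus of two kinds: those describing the passage along $\mathbb T$, and those describing the diffusion.

**3. The alternating scheme and its time scales.**

3.1. *The Markov chain.* As in [2], $\bar\Theta$ is a compact, connected, oriented Riemannian manifold with $C^3$ boundary, of dimension $p\ge1$ and with volume measure $\lambda$. The models are $\mathcal T_1\prec\dots\prec\mathcal T_N$, with $N\ge2$, and each $H_i=H(\mathcal T_i,\cdot)$ is of class $C^2$. Put $S=\mathbb T\times\bar\Theta$, and call $S_i=\{\mathcal T_i\}\times\bar\Theta$ *level* $i$. The posterior $\pi$ has density $g_i=e^{-H_i}/Z$ on $S_i$. Let $w_i=\pi(S_i)$ and $\pi_i=\pi(\cdot\mid S_i)$. Fix $0<\xi\le\frac12$ and $t_0>0$, and put $\eta=2\xi$. One iteration of the algorithm of [2] is as follows.

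**Step 1. (Jump):** With probability $\eta$ make a *proposal*, and otherwise stay put. A proposal from $(\mathcal T_i,\theta)$ picks $j=i\pm1$ with equal probabilities. It moves to $(\mathcal T_j,\theta)$ with probability $\min\{1,e^{H_i(\theta)-H_j(\theta)}\}$, and is rejected if $j\notin\{1,\dots,N\}$. The kernel of this step is $M=(1-\eta)I+\eta J$, where $J$ is $\pi$-reversible.

**Step 2. (Diffusion):** On the current level $i$, run for time $t_0$ the normally reflected diffusion with generator $\frac12(\Delta-\nabla H_i\cdot\nabla)$. Denote its semigroup by $Q_t$, and put $Q=Q_{t_0}$.

We use the following standard facts. On level $i$, $Q_t$ is self-adjoint in $L^2(\pi_i)$, with Dirichlet form $\mathcal D_i(f)=\frac12\int|\nabla f|^2d\pi_i$ and a positive spectral gap. It has a continuous, strictly positive, symmetric density $q_i(t,\theta,\theta')$ with respect to $\pi_i$ (Ito [9], Sato and Ueno [17]). Finally, Nash's inequality holds for some finite $C_i$:
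$$\pi_i(f^2)^{1+2/p}\le C_i\{\mathcal D_i(f)+\pi_i(f^2)\}\,\pi_i(|f|)^{4/p}.$$

The chain has kernel $P=MQ$. Define
$$d(n)=\sup_{x,F}|P^n(x,F)-\pi(F)|,\qquad t_{\rm mix}(\epsilon)=\min\{n:d(n)\le\epsilon\}.$$
In iteration $n$, let $V_n$, $Y_n$ and $X_n$ be the states after Step 1, halfway through Step 2, and after Step 2. All three lie on the same level. With $R=Q_{t_0/2}$, the chain $(Y_n)$ has the reversible kernel $K=RMR$. Under $\mathbb P_z$ we start from $V_0=z$, so that $X_n$ has law $QP^n(z,\cdot)$. Hence
$$d(n+1)\le\sup_{z,F}|\mathbb P_z(X_n\in F)-\pi(F)|\le d(n).\tag{3.1}$$
Put $\tau_j=\min\{n\ge0:V_n\in S_j\}$ and $\tau(A)=\min\{n\ge0:Y_n\in A\}$.

Unmarked norms and inner products are those of $L^2(\pi)$. A vector indexed by levels is also regarded as a function on $S$. We write $\Pi f=\bar f$ for the vector $(\pi_i(f))_i$, and $f^\perp=f-\bar f$. The letters $C$ and $c$ denote positive universal constants.

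3.2. *Time scales of the passage along $\mathbb T$.* For $1\le i<N$ put
$$c_i=\xi\int\min(g_i,g_{i+1})\,d\lambda\ \le\ \xi\min(w_i,w_{i+1}).$$
Let $\bar M$ be the birth-and-death matrix with $\bar M(i,i+1)=c_i/w_i$ and $\bar M(i+1,i)=c_i/w_{i+1}$, and let $1/r$ be its spectral gap. For a vector $u$ we have $\Pi Mu=\bar Mu$, and
$$\bar{\mathcal E}(u):=\langle u,(I-M)u\rangle=\sum_ic_i(u_{i+1}-u_i)^2\ \ge\ \operatorname{Var}_\pi(u)/r .$$

Choose a median level $o$, so that $\sum_{i<o}w_i\le\frac12$ and $\sum_{i>o}w_i\le\frac12$. Put $W_i=\sum_{k\le i}w_k$ for $i<o$, and $W_i=\sum_{k>i}w_k$ for $i\ge o$. Define
$$h_i=\frac{W_i}{c_i},\qquad B=\max\Big\{\sum_{i<o}h_i,\ \sum_{i\ge o}h_i\Big\}.$$
Let $\rho(k,l)$ be the sum of $1/c_i$ over the edges between $k$ and $l$. By the Cauchy–Schwarz inequality, $(u_k-u_l)^2\le\rho(k,l)\bar{\mathcal E}(u)$.

The order of $\mathbb T$ can be reversed, so every statement about the levels below $o$ has a mirror image, which we use freely. The first lemma collects facts of a kind familiar for birth-and-death chains (compare [3, 5]).

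LEMMA 3.1. (i) $h_i\ge1/\xi$, $N\le4\xi B$, and $\sum_kw_k\rho(k,o)\le2B$.

(ii) For $j<o$, $\sum_{i\le j}W_ih_i\le2rW_j$. Consequently $h_i\le2r$ for all $i$, and $\sum_iW_ih_i\le2r$.

(iii) $1/\eta\le r\le B$ and $1/w_o\le8\xi r$.

(iv) $\langle u,(I+M)u\rangle\ge\|u\|^2/r$ for every vector $u$.

*Proof.* (i) We have $c_i\le\xi W_i$, and so $N-1\le\xi\sum_ih_i\le2\xi B$. Interchanging sums gives $\sum_{k<o}w_k\rho(k,o)=\sum_{i<o}h_i$.

(ii) Take $u_k=\sum_{k\le i\le j}h_i$, and put $m=\sum_{i\le j}W_ih_i$. Then $\bar{\mathcal E}(u)=\pi(u)=m$. Since $u$ is supported on a set of mass $W_j\le\frac12$,
$$rm\ge\operatorname{Var}_\pi(u)\ge m^2(1/W_j-1)\ge m^2/(2W_j).$$

(iii) The bound $r\ge1/\eta$ follows from $1/\xi\le h_i\le2r$. Applying the Cauchy–Schwarz inequality on each side of $o$ separately gives $\sum_kw_k(u_k-u_o)^2\le B\bar{\mathcal E}(u)$, so $r\le B$. If $w_o\ge\frac12$, then $1/w_o\le2\le4\xi r$. Otherwise some edge adjacent to $o$ has $W_i\ge\frac14$, and then $2r\ge h_i\ge1/(4\xi w_o)$.

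(iv) The nonzero eigenvalues of $I-\bar M$ are the eigenvalues of the symmetric tridiagonal matrix $\Xi$, of order $N-1$, with
$$\Xi_{ii}=c_i(1/w_i+1/w_{i+1})\le1,\qquad \Xi_{i,i+1}=-\sqrt{c_ic_{i+1}}/w_{i+1}.$$
Thus $\Xi\ge1/r$. Changing the sign of every other coordinate shows that $\Xi$ is similar to $2\operatorname{diag}\Xi-\Xi$, which is at most $2-1/r$. Since $r\ge1$, we obtain $I-\bar M\le2-1/r$. □

By (ii), $B\le2Nr$. Also by (ii), the edges on one side of $o$ with $2^{-k-1}<W_i\le2^{-k}$ contribute at most $4r$ to $B$. Hence $B\le4r\log_2(1/w_{\min})$.

3.3. *Time scales of the diffusion.* Let $\gamma$ be the smallest of the spectral gaps of the $N$ diffusions, and put
$$\omega=e^{-\gamma t_0},\qquad b=1+\frac{2\eta\omega}{1-\omega}.$$
For $v>1$, let $\Phi_i(v)$ be the infimum of $\mathcal D_i(f)/\pi_i(f^2)$ over $f\ge0$ with $\pi_i(f)\le1$ and $\pi_i(f^2)\ge v$. Define
$$\sigma=\max_i\int_{4/3}^\infty\frac{dv}{v\,\Phi_i(v)},\qquad \kappa=\frac{\xi\sigma}{t_0}.$$
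The smoothing time $\sigma$ is the integral used by Coulhon [4] and by Goel, Montenegro and Tetali [7]. It is finite, because $\Phi_i(v)\ge\gamma(1-1/v)$ and $\Phi_i(v)\ge v^{2/p}/C_i-1$.

Let $L\ge1$ be the first iteration at which a proposal is made. It is geometric with mean $1/\eta$. Define
$$\delta=\min_i\ \inf_{\theta,\theta'}\ \mathbb E\,q_i\big((L-\tfrac12)t_0,\theta,\theta'\big)>0 .$$
The kernel $\hat Q=\mathbb E\,Q_{Lt_0}$ then has the form
$$\hat Q=\delta\Pi+(1-\delta)\hat Q',\tag{3.2}$$
where $\hat Q'$ is a Markov kernel preserving each $\pi_i$. This is the sense in which the diffusion regenerates with probability $\delta$.

LEMMA 3.2. (i) Consider a finite product of kernels on $S_i$. Suppose that each factor is either some $Q_t$, $t>0$, or a $\pi_i$-symmetric substochastic kernel, that the first factor is a $Q_t$, and that the diffusion times add up to at least $\sigma$. Then, from any point, the product has a density $f$ with $\pi_i(f^2)\le\frac43$.

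(ii) $b\le1+8\kappa$, and $b\le1+2(1-\delta)/\delta\le2/\delta$.

(iii) $\delta\ge1-24\kappa$. If $\xi\le\frac14$, then also $\delta\ge\frac13e^{-8\kappa}$.

*Proof.* (i) After an arbitrarily short initial time there is a bounded density $f\ge0$, and its mass never exceeds 1. Put $v=\pi_i(f^2)$. During the diffusion, $v'=-2\mathcal D_i(f)\le-2v\Phi_i(v)$. The other factors are $L^2$ contractions and do not increase $v$. While $v>\frac43$, the quantity $\int_v^\infty du/(u\Phi_i(u))$ is at most $\sigma$ and grows at rate at least 2 in diffusion time. This cannot persist for time $\sigma$.

(ii) By (i), $q_i(\sigma,\theta,\cdot)-1$ has squared $L^2(\pi_i)$ norm at most $\frac13$. The semigroup property gives $|q_i(2\sigma,\cdot,\cdot)-1|\le\frac13$. Hence $\gamma\ge1/(2\sigma)$, and
$$q_i(t,\cdot,\cdot)\ge1-3^{-\lfloor t/(2\sigma)\rfloor}.\tag{3.3}$$
It follows that $b-1\le4\xi/(\gamma t_0)\le8\kappa$.

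The norm of $\hat Q$ on functions with $\bar f=0$ is $\hat\omega=\mathbb E\,\omega^L$, and $\hat\omega\le1-\delta$ by (3.2). A direct computation gives $\hat\omega/(1-\hat\omega)=\eta\omega/(1-\omega)=(b-1)/2$.

(iii) By (3.3) and $L-\frac12\ge L/2$,
$$1-\delta\le3\eta\sum_{l\ge1}e^{-lt_0/(4\sigma)}\le24\kappa .$$
Also $\delta\ge\frac23\mathbb P(L\ge2\sigma/t_0+\frac12)\ge\frac23(1-\eta)^{2\sigma/t_0+1/2}$. Finally, $1-\eta\ge e^{-2\eta}$ when $\eta\le\frac12$. □

**4. Mixing time of the algorithm.** The lemmas of this section, and Theorems 4.4 and 4.8, hold for every scheme of the form described in Section 3.1. Put
$$\mathcal E(f)=\langle f,(I-K)f\rangle,\qquad \mathcal E^+(f)=\langle f,(I+K)f\rangle .$$
For a vector $u$, $\mathcal E(u)=\bar{\mathcal E}(u)$. Part (i) of the next lemma is a version of the decomposition inequalities of [10, 11, 15]. Part (iii) controls a function on the median level, even when that level has very small mass.

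LEMMA 4.1. Let $f\in L^2(\pi)$.

(i) $\bar{\mathcal E}(\bar f)\le b\,\mathcal E(f)$, $\ \|f^\perp\|^2\le(b/\eta)\mathcal E(f)$, and $\pi_o((f^\perp)^2)\le4br\,\mathcal E(f)$.

(ii) On functions of mean zero, $\|K\|\le1-1/(3br)$.

(iii) If $\pi(f)=0$, then $\pi_o(f^2)\le36br\,\langle f,(I-K^2)f\rangle$.

*Proof.* Let $T=I\mp M$, a nonnegative operator. Then
$$\langle f,(I\mp K)f\rangle=\langle f,(I-Q)f\rangle+\|T^{1/2}Rf\|^2 .\tag{4.1}$$
The first term on the right is at least $(1-\omega)\|f^\perp\|^2$, and at least $\frac{1-\omega}{\omega}\|Rf^\perp\|^2$. Since $\bar f=Rf-Rf^\perp$, the triangle and Cauchy–Schwarz inequalities give
$$\|T^{1/2}\bar f\|^2\le\Big(1+\frac{\|T\|\,\omega}{1-\omega}\Big)\langle f,(I\mp K)f\rangle.\tag{4.2}$$

(i) Use $\|I-M\|\le2\eta$ in (4.2), the inequality $\eta/(1-\omega)\le b$, and $1/w_o\le8\xi r$.

(ii) By (i) and $1/\eta\le r$, we have $\operatorname{Var}_\pi f\le2br\,\mathcal E(f)$. It remains to show that
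$$\|f\|^2\le3br\,\mathcal E^+(f).\tag{4.3}$$
If $\xi\le\frac14$, then $K\ge0$ and this is immediate. If $\xi>\frac14$, then (4.2) and Lemma 3.1(iv) give $\|\bar f\|^2\le2br\,\mathcal E^+(f)$, while (4.1) gives $\|f^\perp\|^2\le br\,\mathcal E^+(f)$.

(iii) By Lemma 3.1(ii),
$$(\bar f_o-\pi(f))^2\le\Big(\sum_iW_i|\bar f_{i+1}-\bar f_i|\Big)^2\le2r\,\bar{\mathcal E}(\bar f).$$
Together with (i), this yields, for every $f$,
$$\pi_o\big((f-\pi(f))^2\big)\le6br\,\mathcal E(f).\tag{4.4}$$
Let $\tilde f=(-1)^if$ on $S_i$. This change of sign commutes with $R$, reverses the sign of the moving part of $M$, and preserves its nonnegative holding part. Hence $\mathcal E(\tilde f)\le\mathcal E^+(f)$. Applying (4.4) to $\tilde f$, and using (4.3), we get
$$\pi_o(f^2)\le12br\,\mathcal E(\tilde f)+2\|f\|^2\le18br\,\mathcal E^+(f).\tag{4.5}$$

Now let $\pi(f)=0$. Split $f=f_++f_-$ according to the nonnegative and negative spectrum of $K$. Apply (4.4) to $f_+$ and (4.5) to $f_-$, and use $1-|s|\le1-s^2$. □

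The next lemma adapts the "good sets" of Basu, Hermon and Peres [1]. We need a good set which is large inside the median level, rather than large under $\pi$. The required maximal inequality is proved by summing time differences, in the spirit of Stein [18].

LEMMA 4.2. Let $F\subset S$ be measurable, let $0<\epsilon<1$, and put $n_\epsilon=\lceil br\rceil+\lceil3br\log(30/\epsilon)\rceil$. There is a set $A\subset S_o$ with $\pi_o(A)\ge\frac12$ such that, for all $z$ and $n$,
$$|\mathbb P_z(X_n\in F)-\pi(F)|\le\epsilon+\mathbb P_z(\tau(A)>n-n_\epsilon).$$

*Proof.* Let $\phi$ have mean zero. By Lemma 4.1(iii) and the spectral theorem, for $m\ge1$,
$$\|K^m(I-K^2)\phi\|_{L^2(\pi_o)}\le6\sqrt{br}\,\sup_{|s|\le1}(1-s^2)^{3/2}|s|^m\,\|\phi\|\le7\sqrt{br}\;m^{-3/2}\|\phi\|.$$
By Lemma 4.1(ii), $K^m\phi=\sum_{j\ge0}K^{m+2j}(I-K^2)\phi$. Therefore, almost everywhere,
$$\sup_{m\ge k}|K^m\phi|\le\sum_{m\ge k}|K^m(I-K^2)\phi|.$$
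For $k=\lceil br\rceil$, the right side has $L^2(\pi_o)$ norm at most $21\|\phi\|$.

Take $f=R1_F-\pi(F)$ and $\phi=K^{n_\epsilon-k}f$. Then $\|\phi\|\le\epsilon/30$ by Lemma 4.1(ii). By Chebyshev's inequality, the set
$$A=\Big\{y\in S_o:\sup_{m\ge n_\epsilon}|K^mf(y)|\le\epsilon\Big\}$$
has $\pi_o(A)\ge\frac12$. Since $\mathbb P_z(X_n\in F)-\pi(F)=\mathbb E_zf(Y_n)$, the strong Markov property of $(Y_n)$ at $\tau(A)$ finishes the proof. □

LEMMA 4.3. If $A\subset S_o$ and $\pi_o(A)\ge\frac12$, then
$$\sup_z\mathbb E_z\tau(A)\le19\,bB+N\sigma/t_0 .$$

*Proof.* Let $f$ vanish on $A$. Then $\bar f_o^2\le\frac12\pi_o(f^2)$, and so $\bar f_o^2\le\pi_o((f^\perp)^2)\le4br\,\mathcal E(f)$. Since $\bar f_k^2\le2\rho(k,o)\bar{\mathcal E}(\bar f)+2\bar f_o^2$, Lemma 4.1(i) gives
$$\int_{S_k}f^2d\pi\le\Lambda_k\,\mathcal E(f),\qquad \Lambda_k=b\{1/\eta+2w_k\rho(k,o)+8w_kr\}.\tag{4.6}$$
By Lemma 3.1, $\sum_k\Lambda_k\le14bB$. A nonnegative kernel satisfies $|\langle f,Kf\rangle|\le\langle|f|,K|f|\rangle$. Summing (4.6) over $k$ therefore shows that $1_{A^c}K1_{A^c}$ has norm less than 1.

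Fix $k$, and put $E=S_k\setminus A$ and $O=S\setminus(S_k\cup A)$. The successive visits of $(Y_n)$ to $S_k$ before $\tau(A)$ form a killed chain, with the symmetric kernel
$$\Gamma=1_EK1_E+\sum_{n\ge0}1_EK1_O(1_OK1_O)^nK1_E .$$
Given $f$ supported on $E$, put $\hat f=f+\sum_{n\ge0}(1_OK1_O)^n1_OKf$. This function vanishes on $A$. Moreover, $(I-K)\hat f$ equals $0$ on $O$ and $(I-\Gamma)f$ on $E$. Hence $\mathcal E(\hat f)=\langle f,(I-\Gamma)f\rangle$. By (4.6) and nonnegativity of the kernel,
$$\|\Gamma\|\le1-1/\Lambda_k .$$

Next, $\Gamma=1_ER\,\Gamma'R1_E$, where
$$\Gamma'=1_{S_k}\Big[M+\sum_{n\ge0}MR1_O(1_OK1_O)^nRM\Big]1_{S_k}.$$
Each term of $\Gamma'$ is symmetric. Also $\Gamma'$ is substochastic: it is the law of the next $V$ in $S_k$, given the current $X\in S_k$, on the event that $A$ is not visited in between.

Thus Lemma 3.2(i) applies to $\Gamma^m$ with $m=\lceil\sigma/t_0\rceil$. For $y\in E$ and $n\ge0$ it gives $\Gamma^{m+n}1(y)\le\sqrt{4/3}\,\|\Gamma\|^n$. From any start, the expected number of visits to $S_k$ before $\tau(A)$ is consequently at most $m+\sqrt{4/3}\,\Lambda_k$. Sum over $k$ and use $N\le2B$. □

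THEOREM 4.4. For every scheme of Section 3.1 and every $0<\epsilon\le\frac12$,
$$t_{\rm mix}(\epsilon)\le C\Big(bB+\frac{N\sigma}{t_0}\Big)\log\frac1\epsilon\ \le\ C'(1+\kappa)B\log\frac1\epsilon,$$
where $C$ and $C'$ are universal.

*Proof.* Let $m=\lceil38bB+2N\sigma/t_0\rceil$. By Lemma 4.3, Markov's inequality and the Markov property, $\mathbb P_z(\tau(A)\ge jm)\le2^{-j}$ for every set $A$ as in that lemma. Apply Lemma 4.2 with $\epsilon/2$, and use (3.1) and $r\le B$. The second inequality follows from $b\le1+8\kappa$ and $N\le4\xi B$. □

We turn to lower bounds, beginning with the usual spectral one.

LEMMA 4.5. For nonconstant $f\in L^2(\pi)$ and $0<\epsilon<\frac12$,
$$t_{\rm mix}(\epsilon)\ge\Big(\frac{\operatorname{Var}_\pi f}{\mathcal E(f)}-1\Big)\log\frac1{2\epsilon}.$$
In particular, $t_{\rm mix}(\epsilon)\ge(r-1)\log(1/(2\epsilon))$.

*Proof.* We may assume that the ratio exceeds 1. The compact operator $K$ then has a bounded eigenfunction $\phi$ of mean zero, with eigenvalue $s\ge1-\mathcal E(f)/\operatorname{Var}_\pi f>0$. The function $\psi=MR\phi$ is nonzero, has mean zero, and satisfies $P\psi=s\psi$. Hence $s^n\le2d(n)$. Now use $\log(1/s)\le(1-s)/s$. □

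For finer estimates we compare the Green function of the algorithm with that of $\bar M$. Fix $j<o$. For a nonnegative vector $\phi$, and $z$ on a level at most $j$, put
$$G\phi(z)=\mathbb E_z\sum_{n<\tau_{j+1}}\phi(V_n),$$
and let $G\phi=0$ on higher levels. This function is bounded, by Lemma 4.3 with $A=S_o$. Write $1_l$ for the indicator of $S_l$, and set
$$\beta_i(\phi)=\frac1{c_i}\sum_{l\le i}w_l\phi_l,\qquad \alpha=1+\frac{3(1-\delta)}{\delta}.$$

LEMMA 4.6. Let $k,l\le j$ and $z\in S_k$.

(i) $G1_l(z)\le\alpha w_l\rho(l,j+1)$. If $k\le l$, then also $G1_l(z)\ge\delta w_l\rho(l,j+1)$.

(ii) $G\phi(z)\le\dfrac4\delta\displaystyle\sum_{i\le j}(1-\delta)^{(k-i)_+}\beta_i(\phi)$.

*Proof.* Let $K_j$ be the restriction of $K$ to the levels at most $j$. Since $\pi_kR=\pi_k$, we have $\pi_k(G1_l)=w_l\,\mathcal G(k,l)$, where
$$\mathcal G(k,l)=\frac{\langle1_k,(I-K_j)^{-1}1_l\rangle}{w_kw_l}=\mathcal G(l,k).$$
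Moreover, $\mathcal G(l,l)=\sup\bar f_l^{\,2}/\mathcal E(f)$, taken over nonzero $f$ which vanish above level $j$. The test vector $u_k=\rho(\max(k,l),j+1)$, $k\le j$, and Lemma 4.1(i) give
$$\rho(l,j+1)\le\mathcal G(l,l)\le b\,\rho(l,j+1).\tag{4.7}$$

Stopping at the first proposal gives $G\phi=\phi/\eta+\hat QJG\phi$ on the levels at most $j$. Integrating, $\pi_k(G\phi)=\phi_k/\eta+\pi_k(JG\phi)$. Thus, by (3.2),
$$G\phi(z)=\delta\,\pi_k(G\phi)+(1-\delta)\{\phi_k/\eta+\hat Q'JG\phi(z)\},\qquad z\in S_k.\tag{4.8}$$

(i) The lower bound on $S_l$ follows from (4.7) and (4.8). It extends to lower levels, because from them the chain must pass through $S_l$ before $\tau_{j+1}$.

By the strong Markov property at $\tau_l$, the number $m=\sup G1_l$ equals the supremum over $S_l$. Hence (4.8) gives $m\le\delta w_l\mathcal G(l,l)+(1-\delta)(1/\eta+m)$, that is,
$$m\le w_l\mathcal G(l,l)+\frac{1-\delta}{\delta\eta}.$$
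Now use (4.7), Lemma 3.2(ii), and $w_l\rho(l,j+1)\ge w_l/c_l\ge2/\eta$.

(ii) By (i) and the symmetry of $\mathcal G$, we have $\mathcal G(k,l)\le\alpha\rho(\max(k,l),j+1)$. Therefore
$$\pi_k(G\phi)\le\alpha\bar G_k,\qquad\text{where }\ \bar G_k=\sum_{i=k}^j\beta_i(\phi).$$
The sequence $\bar G_k$ is nonincreasing, $\phi_k/\eta\le\bar G_k/2$, and $\delta\alpha\le3$. Let $u_k$ be the supremum of $G\phi$ over the levels at least $k$. For $k\le0$ put $u_k=u_1$ and $\bar G_k=\bar G_1$. Since $J$ moves by at most one level, (4.8) yields
$$u_k\le4\bar G_k+(1-\delta)u_{k-1}.$$
Iterating gives $u_k\le4\sum_{n\ge0}(1-\delta)^n\bar G_{k-n}$. Interchanging the sums gives (ii). □

Let $t_*=\sup_z\mathbb E_z\tau_o$ be the largest mean time to reach the median model.

LEMMA 4.7. (i) $\delta B\le t_*\le\alpha B$.

(ii) For $k\le a\le o$ and $z\in S_k$,
$$\mathbb E_z\tau_a\le\frac4\delta\Big(\sum_{k\le i<a}h_i+\frac{2r}\delta\Big),\qquad \operatorname{Var}_z\tau_a\le\frac{192\,rB}{\delta^5}.$$

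(iii) If $A\subset S_o$, $\pi_o(A)\ge\frac12$ and $z\in S_o$, then $\mathbb E_z\tau(A)\le18r/\delta^3$.

*Proof.* (i) Sum Lemma 4.6(i) over $l$, with $j=o-1$, taking $z\in S_1$ for the lower bound. Do the same on the other side of $o$.

(ii) The bound on the mean is Lemma 4.6(ii) with $\phi=1$, since $\beta_i(1)=h_i\le2r$. For $j<o$ put $s_j=\sup_{z\in S_j}\mathbb E_z\tau_{j+1}$. The same lemma gives $s_j\le\frac4\delta\sum_{i\le j}(1-\delta)^{j-i}h_i$, and hence
$$s_j\le8r/\delta^2,\qquad \sum_{j<o}s_j\le4B/\delta^2.\tag{4.9}$$

Fix $j<o$, and put $U_l=\frac4\delta(\sum_{m=l}^jh_m+2r/\delta)$, so that $G1\le U$. An integer $\tau\ge0$ satisfies $\tau^2\le2\sum_{n<\tau}(\tau-n)$. By the Markov property, $\mathbb E_z\tau_{j+1}^2\le2\,GU(z)$. By Lemma 3.1(ii), for $i\le j$,
$$\beta_i(U)=\frac4{\delta c_i}\Big(\sum_{m\le i}W_mh_m+W_i\sum_{i<m\le j}h_m+\frac{2rW_i}{\delta}\Big)\le\frac{8r}{\delta}\,h_i\Big(1+j-i+\frac1\delta\Big).$$
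Apply Lemma 4.6(ii) again and sum over $j$. This gives
$$\sum_{j<o}\ \sup_{z\in S_j}\mathbb E_z\tau_{j+1}^2\le\frac{64r}{\delta^2}\,B\sum_{n\ge0}(1-\delta)^n\Big(1+n+\frac1\delta\Big)=\frac{128\,rB}{\delta^4}.\tag{4.10}$$

Now write $\tau_a=\sum_{k\le j<a}\zeta_j$, where $\zeta_j=\tau_{j+1}-\tau_j$. The entrance states $V_{\tau_j}$ form a Markov chain in $j$. Each of its transitions begins with the kernel $\hat Q$. By (3.2), each therefore contracts the oscillation of a function by the factor $1-\delta$.

For $l>j$, the conditional mean of $\zeta_l$ given the history up to $V_{\tau_{j+1}}$ is thus a function of $V_{\tau_{j+1}}$ with oscillation at most $(1-\delta)^{l-j-1}s_l$. Since $\zeta_j\ge0$,
$$|\operatorname{Cov}(\zeta_j,\zeta_l)|\le s_js_l(1-\delta)^{l-j-1}.$$
By (4.9), the covariances contribute at most $64rB/\delta^5$ to the variance. Adding (4.10) proves (ii).

(iii) Let $m=\sup_{z\in S_o}\mathbb E_z\tau(A)$, which is finite by Lemma 4.3. By the definition of $\delta$, we have $\mathbb P_z(Y_{L-1}\in A)\ge\delta/2$. From $V_L$, the mean time to be in $S_o$ again is at most $8r/\delta^2$, by (4.9). Hence
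$$m\le1/\eta+8r/\delta^2+(1-\delta/2)m,$$
and $1/\eta\le r$. □

THEOREM 4.8. For every scheme of Section 3.1, $t_{\rm mix}(\frac14)\ge\delta B/4$. Moreover, for $0<\epsilon\le\frac12$,
$$t_*-\frac{C\sqrt{rB}}{\epsilon\,\delta^3}\ \le\ t_{\rm mix}(1-\epsilon)\ \le\ t_{\rm mix}(\epsilon)\ \le\ t_*+\frac{C\sqrt{rB}}{\epsilon\,\delta^3},$$
where $C$ is universal and $\delta B\le t_*\le\{1+3(1-\delta)/\delta\}B$.

*Proof.* The levels at least $o$ have mass at least $\frac12$. From any state below them, the chain lies in one of them after $t_{\rm mix}(\frac14)$ iterations with probability at least $\frac14$. The same holds on the other side. Hence $t_*\le4t_{\rm mix}(\frac14)$, and the first assertion follows from Lemma 4.7(i).

For the upper bound, take $A$ from Lemma 4.2 with $\epsilon/3$. By Lemma 4.7 and the inequalities of Chebyshev and Markov, each of the events
$$\tau_o>t_*+24\sqrt{rB/(\epsilon\delta^5)},\qquad \tau(A)-\tau_o>54r/(\epsilon\delta^3)$$
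has probability at most $\epsilon/3$. Also $n_{\epsilon/3}\le Cr/(\epsilon\delta)$, because $b\le2/\delta$. The bound follows from Lemma 4.2, (3.1), and $1\le r\le\sqrt{rB}$.

For the lower bound, choose $z\in S_k$ with $\mathbb E_z\tau_o\ge t_*-1$. By symmetry assume that $k\le o$. Let $a\le o$ be the largest index with $\sum_{i<a}w_i\le\epsilon/2$. Then $W_i>\epsilon/2$ for $a\le i<o$, so Lemma 3.1(ii) gives $\sum_{a\le i<o}h_i\le2r/\epsilon$. By Lemma 4.7(ii), the mean time to reach $S_o$ from any of the levels $a,\dots,o$ is at most $16r/(\epsilon\delta^2)$.

If $k\ge a$, then $t_*\le1+16r/(\epsilon\delta^2)$, and the lower bound is trivial. Otherwise
$$\mathbb E_z\tau_a\ge t_*-1-16r/(\epsilon\delta^2).$$
For $0\le n\le\mathbb E_z\tau_a-28\sqrt{rB/(\epsilon\delta^5)}$, Chebyshev's inequality gives $\mathbb P_z(\tau_a>n)\ge1-\epsilon/4$. On this event $X_n$ lies below level $a$, in a set of mass at most $\epsilon/2$. By (3.1), $d(n)>1-\epsilon$. □

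DEFINITION 4.9. A sequence of chains has a *cutoff* if $t_{\rm mix}(\epsilon)/t_{\rm mix}(1-\epsilon)\to1$ for each $0<\epsilon<\frac12$.

THEOREM 4.10. Consider a sequence of schemes as in Section 3.1, in which $N$, $\bar\Theta$, $H$, $\xi$ and $t_0$ may all vary. Assume that $\inf\delta>0$.

(i) The ratio $t_{\rm mix}(\frac14)/B$ is bounded above and bounded away from zero.

(ii) If $B\to\infty$, there is a cutoff if and only if $r/B\to0$. In that case $t_{\rm mix}(\epsilon)=t_*+O(\sqrt{rB})$ for each $0<\epsilon<1$.

(iii) If $r/B\to0$ and $\delta\to1$, then $t_{\rm mix}(\epsilon)/B\to1$ for each $0<\epsilon<1$.

*Proof.* Theorem 4.8 and $r\le B$ give (i), (iii), and the sufficiency in (ii). For the necessity, suppose that $r/B$ stays above a positive constant along a subsequence. Then $r\to\infty$ along it, and Lemma 4.5 gives $t_{\rm mix}(\epsilon)\ge(r-1)\log(1/(2\epsilon))$. On the other hand, $t_{\rm mix}(1-\epsilon)\le t_{\rm mix}(\frac14)=O(r)$, uniformly in $\epsilon\le\frac12$. For a sufficiently small fixed $\epsilon$, the ratio of the two does not tend to 1. □

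By Lemma 3.2(iii), the assumption $\inf\delta>0$ holds when $\kappa$ is bounded and $\xi\le\frac14$. Also, $\delta\to1$ when $\kappa\to0$. By Lemma 4.1, the inverse absolute spectral gap of $K$ lies between $r$ and $6r/\delta$. The criterion in (ii) is therefore Peres's product condition for the algorithm itself, and it can be checked from the numbers $w_i$ and $c_i$ alone.

**5. Application of the bounds.** We first evaluate $\kappa$ and $\delta$ in the log-concave case. We then show that the factor $1+\kappa$ in Theorem 4.4, and the assumption on $\delta$ in Theorem 4.10, cannot be dropped. The following result is stated with time rescaled for our generator.

RESULT 5.1 (Wang [19, Theorem 1.1]). Suppose that $\bar\Theta$ has diameter $D$ and a smooth convex boundary, and that $H_i$ is smooth with $\operatorname{Ric}+\operatorname{Hess}H_i\ge0$. Then, for all $\theta,\theta'$ and $t>0$,
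$$\int\frac{q_i(t,\theta,y)^2}{q_i(t,\theta',y)}\,\pi_i(dy)\le e^{D^2/t}.$$

COROLLARY 5.2. Suppose that the hypotheses of Result 5.1 hold for every $i$. Then $\kappa\le28\,\xi D^2/t_0$ and $\delta\ge\frac12e^{-16\xi D^2/t_0}$. Consequently,
$$\tfrac18e^{-16\xi D^2/t_0}B\ \le\ t_{\rm mix}(\tfrac14)\ \le\ C\Big(1+\frac{\xi D^2}{t_0}\Big)B .$$

*Proof.* Write $q_\theta=q_i(t,\theta,\cdot)$. Integrating Result 5.1 over $\theta'$ and using Jensen's inequality gives $\pi_i(q_\theta^2)\le e^{D^2/t}$. Hence $q_i(2t,\cdot,\cdot)\le e^{D^2/t}$. Again by Jensen's inequality,
$$\log q_i(2t,\theta,\theta')\ge\pi_i(q_\theta\log q_{\theta'})\ge-\pi_i\big(q_\theta\log(q_\theta/q_{\theta'})\big)\ge-D^2/t .$$
Thus $|\log q_i(t,\cdot,\cdot)|\le2D^2/t$.

We now argue as in [4]. Let $f\ge0$, with $\pi_i(f)\le1$ and $\pi_i(f^2)\ge v$. Jensen's inequality for the spectral measure of $f$ gives
$$\frac{\mathcal D_i(f)}{\pi_i(f^2)}\ge\frac1t\log\frac{\pi_i(f^2)}{\pi_i(fQ_tf)}\ge\frac1t\Big(\log v-\frac{2D^2}{t}\Big).$$
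Taking $t=4D^2/\log v$ yields $\Phi_i(v)\ge(\log v)^2/(8D^2)$. Hence $\sigma\le8D^2/\log\frac43\le28D^2$.

Finally, with probability at least $\frac12$ we have $L\ge\lceil1/(2\eta)\rceil$, and then $L-\frac12\ge1/(4\eta)$. This gives the bound on $\delta$. Apply Theorems 4.4 and 4.8. □

In this setting, any choice $t_0\ge\xi D^2$ makes the mixing time comparable to $B$. The constants depend neither on the dimension nor on the size of $H$ or its derivatives. Running the diffusion for longer gains at most a constant factor. In the examples below, $\asymp$ denotes equality up to universal factors.

EXAMPLE 5.3 (The factor $1+\kappa$ is attained). Let $\bar\Theta=[-1,1]$. Let $\psi$ be smooth and convex, zero on $[\frac12,1]$ and positive elsewhere. For $\ell>0$, set
$$H_i(\theta)=\begin{cases}0,& i\text{ odd},\\ \ell\psi(\theta),& i\equiv0\pmod4,\\ \ell\psi(-\theta),& i\equiv2\pmod4.\end{cases}$$
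Uniformly in $\ell$, we have $w_i\asymp1/N$, $c_i\asymp\xi/N$ and $B\asymp N^2/\xi$. Also $\kappa\asymp\xi/t_0$: the upper bound is Corollary 5.2, and the lower bound follows from $\sigma\ge1/(2\gamma)$ and $H_1=0$.

Put $\chi(\theta)=\max(-1,\min(1,2\theta))$. Let $f=i$ on even levels, $f=i-\chi$ when $i\equiv1\pmod4$, and $f=i+\chi$ when $i\equiv3\pmod4$. If $N$ exceeds a universal constant, then $\operatorname{Var}_\pi f\ge cN^2$.

The values of $f$ on two adjacent levels agree wherever both energies vanish. Hence $\langle f,(I-M)f\rangle\to0$ as $\ell\to\infty$. Moreover,
$$\|f-Rf\|^2\le\langle f,(I-Q)f\rangle\le t_0\max_i\mathcal D_i(f)\le2t_0 .$$
By (4.1), $\mathcal E(f)\le10t_0+2\langle f,(I-M)f\rangle$, which is at most $11t_0$ for large $\ell$. Lemma 4.5 and $t_{\rm mix}(\frac14)\ge1$ now give $t_{\rm mix}(\frac14)\ge cN^2/t_0$.

Combining this with Corollary 5.2, we find that for all $\xi$ and $t_0$, all large $N$, and all sufficiently large $\ell$,
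$$t_{\rm mix}(\tfrac14)\asymp(1+\kappa)B .$$

EXAMPLE 5.4 (A linear penalty on model size). Let $\bar\Theta=[-1,1]$ and $H_i\equiv\ell i$, with $\ell\ge1$. Then $o=1$, $1/\xi\le h_i\le2/\xi$, and $B\asymp N/\xi$. Gershgorin's theorem, applied to the matrix $\Xi$ of Lemma 3.1, gives $1/r\ge\xi(1-e^{-\ell/2})^2\ge\xi/7$.

For fixed $\xi$ and $t_0$, Theorem 4.10 therefore gives a cutoff as $N\to\infty$, at a time of order $N$, uniformly in $\ell$. The quantity $r\log(1/w_{\min})$ in the $L^2$ bounds is of order $\ell N$.

Now let $\kappa\asymp\xi/t_0$ tend to infinity, however slowly, and take $N=\lceil\sqrt{\xi/t_0}\,\rceil$. Then $B\to\infty$ and $r/B\to0$, but $B=o(1/t_0)$. The two coordinates evolve independently. The index chain does not depend on $t_0$, so it mixes in $O(B)$ iterations by Theorem 4.4 with $t_0=1$. The reflected Brownian motion mixes in $O(1/t_0)$ iterations. Hence $t_{\rm mix}(\frac12)=O(1/t_0)$.

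On the other hand, Lemma 4.5 with $f=\theta$ gives
$$t_{\rm mix}(\epsilon)\ge\Big(\frac{2}{3t_0}-1\Big)\log\frac1{2\epsilon}.$$
There is no cutoff, and $t_{\rm mix}(\frac14)/B\to\infty$. Thus parts (i) and (ii) of Theorem 4.10 fail without the assumption on $\delta$.

**6. Summary.** Under the hypotheses of [2], the worst-case mixing time of the alternating scheme lies between $\delta B/4$ and $C(1+\kappa)B$, and the upper bound is attained up to a constant. When $\delta$ is bounded below and $B\to\infty$, a cutoff occurs exactly when $r=o(B)$. For smooth log-concave conditional posteriors on a convex Euclidean domain, the choice $t_0\ge\xi D^2$ keeps $\delta$ bounded below in every dimension.

As in [2], the diffusion is taken to be simulated exactly. For a multimodal conditional posterior, $\kappa$ may be very large and $\delta$ very small. The powers of $\delta$ in Theorem 4.8 are not claimed to be optimal.
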